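# Maximum Cuts and the Limits of Stability Conditions for Functional Coefficients Network Autoregressions

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Functional Coefficients Network Autoregressive (FCNAR) model is known to be stable when a matrix of upper bounds on its coefficient functions has spectral radius below one. This paper determines how far that condition can be relaxed for first order models on undirected networks, when each node's threshold variable is its own last value and the coefficient functions vanish at infinity. The boundary for this class is $\mu=1$, where $\mu$ is the largest spectral radius of a bipartite subgraph of the network, weighted by the bounds. Every model in the class is geometrically ergodic if $\mu<1$, and some model explodes if $\mu>1$. Deciding stability is NP-hard, even for one fixed coefficient function. A semidefinite condition certifies all models with $\mu<\alpha^*$, where $\alpha^*\in[0.922,0.927]$ is given by a formula in the persistence exponent of a Gaussian AR(1) process. Under the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{coNP}$, no condition verifiable in polynomial time attains a larger constant.

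## 1. Introduction

Nonlinear autoregressions are usually shown to be stable by comparison with a linear model. For the functional coefficient autoregressive (FAR) model, Chen and Tsay (1993) bound each coefficient function by a constant, while Liebscher (2005) uses the joint spectral radius of the coefficient matrices. Sharp conditions are harder to obtain. They depend on the cycles that the process follows when it is large, and even on the error distribution (Cline and Pu, 2001a,b; Boucher and Cline, 2007). For deterministic systems with two linear regimes, stability is NP-hard to decide (Blondel and Tsitsiklis, 1999).

For time series on a network, spectral radius conditions are available for linear models (Zhu et al., 2017) and Lipschitz ones (Armillotta and Fokianos, 2023). Yin, Safikhani and Michailidis (2026), henceforth YSM, introduced the FCNAR model. With one lag, and each node's last value as its threshold variable, it reads

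$$X_{i,t}=a_i(X_{i,t-1})X_{i,t-1}+b_i(X_{i,t-1})\,w_i^T\mathbb X_{t-1}+\epsilon_{i,t},\qquad i=1,\dots,N, \tag{1.1}$$

where $w_i^T$ is the $i$-th row of a row-normalized matrix $W$. Suppose that $|a_i|\le\tilde a_i$ and $|b_i|\le\tilde b_i$, and place these bounds in diagonal matrices $\tilde A$ and $\tilde B$. Theorem 1 of YSM gives geometric ergodicity when

$$\rho(\tilde G)<1,\qquad \tilde G:=\tilde A+\tilde BW. \tag{1.2}$$

Constant coefficients show that (1.2) is sharp if only the bounds are known. However, the coefficient functions in the simulations of YSM have a narrow peak near the origin and violate (1.2). In a univariate FAR(1) model such a peak is harmless, whatever its height. One may therefore hope to replace the suprema in (1.2) by limits at infinity.

To isolate this question, call the model *localized* if all $a_i(u)$ and $b_i(u)$ tend to zero as $|u|\to\infty$. A large node then contracts sharply in one step. But a small node still passes on the values of its large neighbors, so two groups of nodes can amplify each other in turn. This leads to a maximum cut problem. For localized models on undirected networks we obtain three results.

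(i) The stability boundary of the class is $\mu=1$, where $\mu$ is the spectral maximum cut defined in (2.1). Since $\mu\ge\rho(\tilde BW)/2$, the peak of the network effect can be discounted by at most a factor of two.

(ii) It is enough for stability that $\rho(\tilde BW-D)<1$ for *some diagonal matrix* $D$. This condition holds whenever $\mu<\alpha^*$, for a sharp constant $\alpha^*\in[0.922,0.927]$. The corresponding constant for (1.2) is $1/2$, even when $\tilde A=0$.

(iii) Deciding stability is NP-hard. Under the Unique Games Conjecture and $\mathrm{NP}\neq\mathrm{coNP}$, no efficiently verifiable condition improves on $\alpha^*$.

Results (ii) and (iii) build on methods developed for ordinary Max-Cut. These are the rounding of Goemans and Williamson (1995), the examples of Feige and Schechtman (2002), and the reduction of Khot et al. (2007) with the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). The optimal constant for that problem is $0.878\ldots$; see also the preprint OpenAI (2026) on unconditional hardness. Those theorems do not apply to $\mu$, because an unstable mode has unequal amplitudes and may sit on a tiny part of the network. The first feature changes the constant, and the second requires a different reduction.

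Section 2 identifies the stability boundary, and Section 3 treats verifiable conditions. Section 4 returns to the coefficient functions of YSM, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

**Notation.** We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, $\|\cdot\|_{\rm tr}$ for the trace norm and $\rho(\cdot)$ for the spectral radius. The projection on the coordinates in $S$ is $P_S$. Inequalities between arrays are entrywise. The matrix $H^S$ keeps the entries $H_{ij}$ with exactly one of $i,j$ in $S$ and sets the others to zero.

## 2. The Stability Boundary of the FCNAR Process

We work under the following assumptions.

**Assumption 1.** The functions $a_i,b_i$ are Borel measurable, with $|a_i|\le\tilde a_i$, $|b_i|\le\tilde b_i$ and $\tilde b_i>0$.

**Assumption 2.** The vectors $\epsilon_t$ are iid with an everywhere positive density on $\mathbb R^N$. Their coordinates have mean zero and variance $\sigma^2<\infty$.

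**Assumption 3.** The network is undirected: $w_{ij}=c_{ij}/d_i$, where $c_{ij}=c_{ji}\ge0$, $c_{ii}=0$ and $d_i=\sum_jc_{ij}>0$.

Let $\Delta:=\mathrm{diag}\{(d_i/\tilde b_i)^{1/2}\}$ and $H:=\Delta\tilde BW\Delta^{-1}$. Then $H$ is symmetric and nonnegative, with zero diagonal. Its *spectral maximum cut* is

$$\begin{aligned}\mu(H)&:=\max_S\rho(H^S)=\max_S\|P_{S^c}HP_S\|\\&\;=\max\{2f^THg:\ f,g\ge0,\ f_ig_i=0\text{ for all }i,\ \|f+g\|=1\}.\end{aligned} \tag{2.1}$$

The first result does not require localization. Put $a_i^\infty:=\limsup_{|u|\to\infty}|a_i(u)|$, define $b_i^\infty$ likewise, and set

$$H^\infty:=\mathrm{diag}\{a_i^\infty\}+\mathrm{diag}\{b_i^\infty/\tilde b_i\}H,\qquad \kappa:=\max_S\|(P_SH^\infty+P_{S^c}H)P_S\|.$$

**Theorem 1 (Stability).** *Under Assumptions 1–3, the process (1.1) is geometrically ergodic if $\kappa<1$. Moreover,*

$$\kappa\le\rho(\tilde G),\qquad \kappa^2\le\|H^\infty\|^2+\mu(H)^2, \tag{2.2}$$

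*and $\kappa=\mu(H)$ for a localized model.*

The converse uses coefficients of the exponential autoregressive type (Haggan and Ozaki, 1981):

$$a_i(u)=0,\qquad b_i(u)=\tilde b_i\,e^{-\gamma u^2},\qquad\gamma>0. \tag{2.3}$$

**Theorem 2 (Explosion).** *Suppose that Assumptions 1–3 and (2.3) hold, and that $\mu(H)>e^{\gamma\sigma^2}$. From every initial state, $\|\mathbb X_t\|$ grows exponentially with positive probability. In particular, there is no stationary distribution.*

Fix the network, the bounds and the error law. If $\mu(H)<1$, every localized model is stable. If $\mu(H)>1$, the localized model (2.3) explodes for small $\gamma$. The factor $e^{\gamma\sigma^2}$ does not depend on the network or its size.

**Remark 1.** We always have $\rho(H)/2\le\mu(H)\le\rho(H)$. For the lower bound, let $v$ be a unit Perron vector and $S$ a uniformly random set. Then $2(P_Sv)^THP_{S^c}v$ has mean $\rho(H)/2$. Bipartite networks attain the upper bound. On the complete network with equal $\tilde b_i$, the ratio $\mu(H)/\rho(H)$ is $\sqrt{\lfloor N/2\rfloor\lceil N/2\rceil}/(N-1)$, which tends to $1/2$.

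**Remark 2.** Under (2.3), every coefficient matrix lies between $0$ and $\tilde BW$, and the latter is attained at the origin. The joint spectral radius is therefore $\rho(\tilde BW)$, and gives no improvement on (1.2).

## 3. Verifiable Stability Conditions and their Limits

### 3.1 A Semidefinite Condition

Computing $\mu(H)$ from (2.1) requires a search over all cuts. Consider instead

$$\delta(H):=\min_{D\text{ diagonal}}\|H-D\|=\min_{D\text{ diagonal}}\rho(\tilde BW-D),$$

which is the value of a semidefinite program. Since $P_{S^c}DP_S=0$, we have $\mu(H)\le\delta(H)$. The bound $\delta\le2\mu$ is classical in operator theory, where the best such constants are called distance constants (Davidson and Ordower, 1994). We find the best constant for symmetric nonnegative matrices.

Let $\zeta,\zeta'$ be jointly normal with mean zero, unit variance and correlation $r$. Let $\mathcal F$ be the set of functions $\phi\ge0$ that vanish on $(-\infty,0]$ and satisfy $\mathbb E\phi(\zeta)^2=1$. Define $K_\phi(r):=\mathbb E\phi(\zeta)\phi(\zeta')$ and

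$$\lambda(r):=\sup_{\phi\in\mathcal F}K_\phi(r),\qquad \alpha^*:=\min_{0\le r\le1}\frac{2\lambda(r)}{1+r}. \tag{3.1}$$

For $0\le r<1$, $\lambda(r)$ is the persistence exponent of the Gaussian AR(1) process with coefficient $r$. That is, the probability of $T$ consecutive positive values is of order $\lambda(r)^T$ (Aurzada and Kettner, 2019).

**Theorem 3 (Accuracy of the Semidefinite Condition).** *Every symmetric nonnegative matrix $H$ with zero diagonal satisfies*

$$\alpha^*\delta(H)\le\mu(H)\le\delta(H).$$

*No larger constant is valid for all $N$, and $0.922\le\alpha^*<0.927$.*

For localized models, the condition $\delta(H)<1$ thus implies stability, and it holds whenever $\mu(H)<\alpha^*$.

### 3.2 Lower Bounds

The lower bounds concern a single specification, shared by all nodes:

$$X_{i,t}=\theta e^{-\gamma X_{i,t-1}^2}\,w_i^T\mathbb X_{t-1}+\epsilon_{i,t},\qquad\epsilon_t\sim N(0,I). \tag{3.2}$$

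Here $\tilde b_i=\theta$, and the only input is an undirected network with rational weights. The bounds therefore apply to every class of FCNAR models that contains (3.2).

**Theorem 4 (Hardness of Deciding Stability).** *There are rational $\theta,\gamma>0$ and a constant $c<1$ for which it is NP-hard to distinguish networks with $\mu(H)\le c$, on which (3.2) is geometrically ergodic, from networks on which (3.2) has no stationary distribution.*

A stability condition may call for an auxiliary object, such as a Lyapunov function, that is hard to find but easy to check. To allow for this, call a set $\mathcal C$ of networks a *verifiable criterion* if $\mathcal C$ belongs to NP and (3.2) has a stationary distribution on every network in $\mathcal C$. Say that $\mathcal C$ *reaches* $c$ if it contains every network with $\mu(H)\le c$.

The next result uses the Unique Games Conjecture of Khot (2002), stated in Section S.5.

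**Theorem 5 (The Best Verifiable Condition).**

*(a) For every $0<c<\alpha^*$ and all rational $\theta,\gamma>0$, some verifiable criterion reaches $c$.*

*(b) Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{coNP}$. For every $c>\alpha^*$ there are rational $\theta,\gamma>0$ for which no verifiable criterion reaches $c$.*

## 4. Application to Exponential Coefficient Functions

The main simulation design of YSM has, at every node,

$$a(u)=0.138+(0.316+0.982u)e^{-3.89u^2},\qquad b(u)=-0.437-(0.659+1.260u)e^{-3.89u^2}.$$

Their experiments use exogenous thresholds; here we insert the same functions in (1.1). We have $\sup|a|\approx0.579$ and $\sup|b|\approx1.218$. Hence $\rho(\tilde G)>1.79$, and (1.2) fails on every network.

Take $\tilde b_i=1.22$, and note that $\|H^\infty\|=0.138+0.437=0.575$. If the eigenvalues of $W$ are at least $-1/3$, the choice $D=(1.22/3)I$ gives $\mu(H)\le0.8134$. Then (2.2) gives $\kappa^2<0.993$, and the process is geometrically ergodic.

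This covers circular banded networks with $k$ equally weighted neighbors on each side, for all large $k$ and all $N>2k$. Indeed, their eigenvalues have the form $(\sin((2k+1)x)/\sin x-1)/(2k)$ with $0\le x\le\pi/2$. They are therefore at least $-(1+1/\sin\frac{\pi}{2k+1})/(2k)$, which tends to $-1/\pi>-1/3$.

## 5. Concluding Remarks

For localized first order self-exciting models on undirected networks, stability of the class is governed by $\mu$. With $\tilde A=0$, the spectral radius condition covers all models with $\mu<1/2$. Subtracting a diagonal matrix raises this level to $\alpha^*$, and the true boundary is $1$. Under the assumptions of Theorem 5(b), no verifiable criterion narrows the remaining gap uniformly over networks.

We have not treated the case $\mu=1$, directed networks or longer delays. When the coefficient functions do not vanish at infinity, Theorem 1 is only a sufficient condition.

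## Supplementary Material

### S.1 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Write $\mathbb X_t=m(\mathbb X_{t-1})+\epsilon_t$. Given $\eta>0$, choose $L$ such that $|a_i(u)|\le a_i^\infty+\eta$ and $|b_i(u)|\le b_i^\infty+\eta\tilde b_i$ for $|u|>L$. For a state $x$, let $S=\{i:|x_i|>L\}$ and $y=\Delta P_S|x|$. Coordinates outside $S$ contribute a bounded amount to $m(x)$, so

$$\Delta|m(x)|\le(P_SH^\infty+P_{S^c}H)P_Sy+\eta(I+H)y+C\mathbf 1,$$

with $C$ independent of $x$. For small $\eta$, the function $V(x)=1+\|\Delta x\|$ therefore satisfies $\mathbb EV(m(x)+\epsilon_t)\le\kappa'V(x)+C'$ with $\kappa'<1$.

The positive density makes the chain Lebesgue irreducible and aperiodic, so it has a small set $B$ of positive Lebesgue measure. The map $z\mapsto\mathbb P(z+\epsilon_t\in B)$ is continuous and positive, and $m$ is bounded on compact sets. Hence compact sets are small, and the drift inequality gives geometric ergodicity (Meyn and Tweedie, 2009, Theorem 5.2.2, Proposition 5.2.4 and Theorem 15.0.1).

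The matrices defining $\kappa$ lie between $0$ and $\tilde A+H$, which is symmetric and similar to $\tilde G$. This gives the first bound in (2.2). The second holds because $P_S$ and $P_{S^c}$ have orthogonal ranges. Finally, $H^\infty=0$ for a localized model. ∎

**Proof of Theorem 2.** Connected components evolve autonomously. We may thus restrict to one that attains $\mu=\mu(H)$, and assume that the network is connected.

*Step 1: an optimal cut is connected.* Let $\rho(H^S)=\mu$. Take a component of the graph of $H^S$ with spectral radius $\mu$, and suppose that it omits a node. Then some network edges leave it, and none of them is cut. Switching the side of every node in the component preserves its cut edges and cuts all the leaving edges. By the Perron–Frobenius theorem this strictly increases the spectral radius, which is impossible.

Hence $(\tilde BW)^S$ has a positive eigenvector $v$ with eigenvalue $\mu$, which we scale so that $\min_iv_i=1$. The matrix $Q$ with entries $(\tilde BW)^S_{ij}v_j/(\mu v_i)$ is stochastic and similar to a symmetric matrix.

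*Step 2: a comparison process.* Choose $\eta>0$ such that

$$\chi:=\log\mu-\eta-\gamma(1+\eta)(\sigma^2+\eta)>0.$$

Set $\epsilon_0=0$ and $\xi_{i,t}=(1+\eta)(\epsilon_{i,t}^2+\eta)$, so that $\xi_{i,t}\ge(|\epsilon_{i,t}|+\eta)^2$. Define

$$\ell_0=0,\qquad\ell_{t+1}=Q\ell_t+(\log\mu-\eta)\mathbf 1-\gamma\xi_t.$$

Then $\ell_t-t\chi\mathbf 1=-\gamma\sum_{s<t}Q^{t-1-s}(\xi_s-\mathbb E\xi_1)$, and this is $o(t)$ almost surely. To see it, diagonalize $Q$. For the eigenvalues $\pm1$ use the strong law of large numbers, and for the others use $\xi_s=o(s)$. Consequently, for a large constant $L$, the event

$$\Omega_L=\{\ell_{i,t}\ge\chi t/2-L\ \text{ and }\ |\epsilon_{i,t}|\le L(1+t)\ \text{ for all }i,t\}$$

has positive probability.

*Step 3: induction.* Let $S_t=S$ for even $t$ and $S_t=S^c$ for odd $t$. Start in the box where $Rv_i\le x_i\le2Rv_i$ on $S$ and $|x_i|\le\eta$ on $S^c$. We claim that for large $R$, on $\Omega_L$ and for all $t$,

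$$X_{i,t}\ge Rv_ie^{\ell_{i,t}}\quad(i\in S_t),\qquad|X_{i,t}|\le|\epsilon_{i,t}|+\eta\quad(i\notin S_t). \tag{S.1}$$

This holds at $t=0$; assume it at time $t$. Below, $C$ does not depend on $t$ or on $R\ge1$. Boundedness of the coefficients gives $\max_j|X_{j,t}|\le RC^{t+1}$. So for $i\in S_t$,

$$|X_{i,t+1}-\epsilon_{i,t+1}|\le\tilde b_iRC^{t+1}\exp(-\gamma R^2e^{\chi t-2L})\le\eta,$$

once $R$ is large, uniformly in $t$. For $i\notin S_t$, Jensen's inequality gives

$$X_{i,t+1}\ge e^{-\gamma\xi_{i,t}}\mu Rv_i\sum_jQ_{ij}e^{\ell_{j,t}}-C(1+t)\ge e^\eta Rv_ie^{\ell_{i,t+1}}-C(1+t).$$

For large $R$ we have $(e^\eta-1)Re^{\chi t/2-L}\ge C(1+t)$ for all $t$. This proves (S.1).

The box is reached from every state with positive probability, which gives the first assertion. If a stationary distribution existed, then under it $\|\mathbb X_t\|$ would be tight and yet diverge with positive probability. ∎

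### S.2 Auxiliary Gaussian Results

Let $T_r$ be the operator $T_rf(x)=\mathbb E[f(\zeta')\mid\zeta=x]$ on Gaussian $L^2$ space. In higher dimensions, the coordinate pairs of $(\zeta,\zeta')$ are independent with correlation $r$.

If $q_k$ are the squared orthonormal Hermite coefficients of $\phi$, then $K_\phi(r)=\sum_kq_kr^k$. So $K_\phi$ and $\lambda$ are convex and continuous on $[0,1]$.

For $0<r<1$, $\lambda(r)$ is the top eigenvalue of $M_r=1_{(0,\infty)}T_r1_{(0,\infty)}$. This operator is positive semidefinite and trace class, has a positive kernel on the half-line, and is analytic in $r$. By Jentzsch's theorem and analytic perturbation theory, $\lambda(r)$ is simple, has an eigenfunction in $\mathcal F$, and is differentiable in $r$ (see Aurzada and Kettner, 2019).

**Lemma 1.** *We have $0.922\le\alpha^*<0.927$, and the minimum in (3.1) is attained at some $r^*\in(0,5/8)$.*

*Proof.* Let $p(r)=\frac14+\frac{\arcsin r}{2\pi}$ be the bivariate orthant probability. For $\phi$ proportional to $(1+bx)1_{x>0}$, the truncated normal moments give

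$$K_\phi(r)=\frac{(1+b^2r)p(r)+b(1+r)/\sqrt{2\pi}+b^2\sqrt{1-r^2}/(2\pi)}{(1+b^2)/2+2b/\sqrt{2\pi}}.$$

With $b=0.54$ we get $K_\phi(1/2)=0.69220\ldots$ and $K_\phi'(1/2)=0.46106\ldots$. The tangent at $1/2$ lies above $0.461(1+r)$ on $[0,1]$, so $\alpha^*\ge0.922$. With $b=0.8$ we get $\lambda(5/8)>0.7533$.

Next let $t_k=\mathrm{tr}\,M_{1/2}^k$. By Mehler's formula, $t_k$ is $(1-2^{-k})^{-1}$ times the orthant probability of a centered Gaussian $k$-vector. Its correlations are $4/5$ for $k=2$, and all equal $2/3$ for $k=3$. Thus

$$t_1=1,\qquad t_2=\tfrac43p(\tfrac45)=0.53011\ldots,\qquad t_3=\tfrac87\Big(\tfrac18+\tfrac3{4\pi}\arcsin\tfrac23\Big)=0.34195\ldots.$$

The Cauchy–Schwarz inequality for the remaining eigenvalues shows that $x=\lambda(1/2)$ satisfies

$$(1-x)(t_3-x^3)-(t_2-x^2)^2\ge0.$$

The left side is negative at $x=0.695$, and its derivative $-3x^2+4t_2x-t_3$ is negative from there on. Hence $\lambda(1/2)<0.695$ and $\alpha^*<0.927$.

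Finally, the convex function $2\lambda(r)-0.927(1+r)$ is negative at $1/2$. It is positive at $5/8$, and also at $0$ because $\lambda(0)=1/2$. This locates $r^*$. ∎

**Lemma 2.** *Some $\phi\in\mathcal F$ satisfies $K_\phi(s)\ge\alpha^*(1+s)/2$ for all $s\in[-1,1]$.*

*Proof.* Write $r=r^*$ and $A=\alpha^*/2$. Let $\phi$ be the top eigenfunction of $M_r$, and put $K=K_\phi$. Both $K(s)$ and $A(1+s)$ lie below $\lambda(s)$ on $[0,1]$ and touch it at $r$. So $K'(r)=A$, and convexity proves the claim on $[0,1]$. It also follows that $q_0\ge A\ge q_1$.

We turn to negative correlations. Since $K(1)=1$ and $K(-1)=0$, the $q_k$ with even $k$ sum to $1/2$, and so do those with odd $k$. Put $\mathcal E=\sum_{k\text{ even}}kq_k$. For $0\le s<1$,

$$\frac{K(-s)}{1-s}=\frac{K(-s)-sK(-1)}{1-s}=q_0+\sum_{k\ge2}(-1)^{k+1}q_k(s+\dots+s^{k-1}).$$

The last bracket is at least $s+s^2$ for odd $k$, and at most $s+(k-2)s^2$ for even $k$. Therefore

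$$\begin{aligned}\frac{K(-s)}{1-s}-A&\ge(q_0-A)+(q_0-q_1)s+(\tfrac32-q_1-2q_0-\mathcal E)s^2\\&\ge s^2\big\{(\tfrac12-A)+(1-2q_1)-\mathcal E\big\}.\end{aligned}\tag{S.2}$$

We bound the three terms in braces. First, $\frac12-A>0.0365$ by Lemma 1.

Second, consider the unit vectors $e_0=\sqrt2\,1_{x>0}$ and $e_1=\sqrt2\,x1_{x>0}$. They satisfy $\langle e_0,e_1\rangle=\sqrt{2/\pi}$, $\langle\phi,e_0\rangle^2=2q_0\ge0.922$ and $\langle\phi,e_1\rangle^2=2q_1$. The triangle inequality for angles gives

$$1-2q_1\ge\sin^2\big(\arccos\sqrt{2/\pi}-\arccos\sqrt{0.922}\big)>0.126.$$

Third, $\phi=u1_{x>0}$ for the smooth function $u=T_r\phi/\lambda(r)$. The even part of $\phi$ is $u(|x|)/2$, and $\mathcal E$ is the squared norm of its derivative. Since $\lambda(r)=A(1+r)$ and $r<5/8$,

$$\mathcal E\le\tfrac12\|u'\|^2=\frac{\sum_kkr^{2k}q_k}{2\lambda(r)^2}\le\frac{r^2K'(r)}{2\lambda(r)^2}=\frac{r^2}{\alpha^*(1+r)^2}\le\frac{(5/13)^2}{0.922}<0.161.$$

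As $0.0365+0.126>0.161$, the right side of (S.2) is nonnegative. ∎

**Lemma 3.** *Let $0<r<1$. All nonnegative $f,g$ in Gaussian $L^2(\mathbb R^n)$ satisfy $2\langle f,T_{-r}g\rangle\le\lambda(r)\|f+g\|^2$.*

*Proof.* Suppose first that $fg=0$ and that neither function is zero. The two supports then have Gaussian measures at most those of $(t,\infty)$ and $(-t,\infty)$, for some real $t$.

Borell's (1985) theorem states that, for $r>0$ and sets $B,B'$ of given Gaussian measures, $\langle1_B,T_r1_{B'}\rangle$ is maximized by half-spaces $\{x_1>b\}$ and $\{x_1>b'\}$. Apply it to the level sets of $f(x)$ and $g(-x)$, and integrate over the levels. This gives

$$\langle f,T_{-r}g\rangle\le\|J_t\|\,\|f\|\,\|g\|,\qquad J_t:=1_{(t,\infty)}T_r1_{(-t,\infty)},$$

where $J_t$ acts in dimension one and has adjoint $J_{-t}$.

Let $(\zeta_j)$ be a stationary Gaussian AR(1) process with unit variance and coefficient $r$. Then

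$$\psi_k(t):=\langle1,(J_tJ_{-t})^k1\rangle=\mathbb P\big(\zeta_j>(-1)^jt,\ 0\le j\le2k\big).$$

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\psi_k(t)\psi_k(-t)\le\psi_k(0)^2\le\lambda(r)^{4k}$. The compact positive semidefinite operators $J_tJ_{-t}$ and $J_{-t}J_t$ have nonnegative top eigenfunctions. Hence $\psi_k(\pm t)\ge c_t\|J_t\|^{2k}$ for some $c_t>0$. Letting $k\to\infty$ gives $\|J_t\|\le\lambda(r)$, which settles the case $fg=0$.

In general, choose indicator functions $\chi_j$ that converge weak* in $L^\infty$ to $f/(f+g)$, with $0/0=0$. Then $\chi_j(f+g)$ and $(1-\chi_j)(f+g)$ have disjoint supports, sum to $f+g$, and converge weakly to $f$ and $g$. Since $T_{-r}$ is compact, the inequality passes to the limit. ∎

### S.3 Proof of Theorem 3

Assume that $H\neq0$. Duality between the operator and trace norms gives

$$\delta(H)=\max\Big\{\sum_{i,j}H_{ij}Z_{ij}:\ Z=Z^T,\ Z_{ii}=0,\ \|Z\|_{\rm tr}\le1\Big\}. \tag{S.3}$$

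Split a maximizer into its spectral parts, $Z=Z^+-Z^-$. They have the same diagonal, and each has trace $1/2$. Put $y_i=(2Z^-_{ii})^{1/2}$, so that $\|y\|=1$, and discard the indices with $y_i=0$. Write $2Z^-_{ij}=-y_iy_jr_{ij}$. Since $2Z^+_{ij}\le y_iy_j$ and $H\ge0$,

$$\delta(H)\le\sum_{i,j}H_{ij}y_iy_j(1+r_{ij})/2.$$

Let $(\zeta_i)$ be a centered Gaussian vector whose covariance is the correlation matrix $(-r_{ij})$. With $\phi$ from Lemma 2, set $f_i=y_i\phi(\zeta_i)$ and $g_i=y_i\phi(-\zeta_i)$. These vectors have disjoint supports, so $2f^THg\le\mu(H)(\|f\|^2+\|g\|^2)$. Taking expectations,

$$\mu(H)\ge\sum_{i,j}H_{ij}y_iy_jK_\phi(r_{ij})\ge\alpha^*\delta(H).$$

For sharpness, partition $\mathbb R^n\setminus\{0\}$ into finitely many cones $B_i$ of angular diameter at most $1/n$ and Gaussian measure $\nu_i>0$. Pick unit vectors $z_i\in B_i$. Let $\zeta,\zeta'$ have correlation $-r^*$, and define $H_{ii}=0$ and

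$$H_{ij}=\mathbb P(\zeta\in B_i,\ \zeta'\in B_j)/\sqrt{\nu_i\nu_j}\qquad(i\ne j).$$

This matrix arises in Section 2 by taking $c_{ij}=H_{ij}$ and $\tilde b_i=d_i$. Lemma 3, applied to step functions, gives $\mu(H)\le\lambda(r^*)$.

The matrix $Z_{ij}=\sqrt{\nu_i\nu_j}(1-z_i^Tz_j)/2$ is feasible in (S.3). Its value tends to $(1+r^*)/2$ as $n\to\infty$, because the cosine of the angle between $\zeta$ and $\zeta'$ tends to $-r^*$ in probability. Thus $\limsup\mu(H)/\delta(H)\le\alpha^*$. The numerical bounds are in Lemma 1. ∎

### S.4 Proof of Theorem 4

There are constants $s_0<s_1$ for which it is NP-hard to distinguish 3-regular graphs whose maximum cut contains at least a fraction $s_1$ of the edges from those where the fraction is at most $s_0$ (Berman and Karpinski, 1999).

Take two disjoint copies of the graph, so that some maximum cut has sides of equal size. Let $N$ be the number of nodes and $B$ the adjacency matrix divided by three. For a small rational $t>0$, set

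$$W=(1-t)\frac{\mathbf 1\mathbf 1^T-I}{N-1}+tB.$$

Then $H=\theta W$. In the first case, the normalized indicators of that cut give $\mu(W)\ge(1-t)/2+ts_1$.

In the second case, take $f,g$ as in (2.1). Let $S$ be the support of $f$, and put $h=f+g$, $e=\mathbf 1/\sqrt N$ and $z=\{1-(e^Th)^2\}^{1/2}$. Then $2(e^Tf)(e^Tg)\le(1-z^2)/2$. Since $\|B^S\|\le1$,

$$2f^TBg=h^TB^Sh\le e^TB^Se+\|hh^T-ee^T\|_{\rm tr}\le s_0+2z.$$

Maximizing over $z$ gives

$$\mu(W)\le(1-t)/2+ts_0+2t^2/(1-t)+O(1/N).$$

For small fixed $t$ and large $N$, the two cases are separated by a fixed interval. Choose a rational $\theta$ with $1/\theta$ in its interior, then choose $\gamma$ small, and apply Theorems 1 and 2. ∎

### S.5 Proof of Theorem 5

**Part (a).** If $\mu(H)\le c$, then $\delta(H)\le c/\alpha^*<1$. An optimal $D$ has entries in $[-1,1]$, and rounding them to a fixed fine rational grid preserves $\|H-D\|<1$. This inequality says that the two rational symmetric matrices $\Delta^2\{I\pm(\theta W-D)\}$ are positive definite, which can be checked in polynomial time. By Theorem 1, the networks that admit such a $D$ form a verifiable criterion.

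**Part (b).** We first transfer Lemma 3 to the cube $\{\pm1\}^n$ with the uniform measure. There $T_r$ multiplies the Fourier coefficient $\hat f(J)$ by $r^{|J|}$. Define the low-degree influences

$$I_j^k(f)=\sum_{J\ni j,\ |J|\le k}\hat f(J)^2,\qquad I_j^k(f,g)=I_j^k(f)+I_j^k(g).$$

Note that $\sum_jI_j^k(f)\le k\|f\|^2$.

The invariance principle (Mossel et al., 2010; O'Donnell, 2014, Section 11.6) states the following. If $f$ is multilinear of degree at most $k$ and $\psi\in C^4$, then the expectations of $\psi(f)$ under uniform signs and under standard Gaussian inputs differ by at most $9^k\|\psi^{(4)}\|_\infty\sum_jI^k_j(f)^2$.

**Lemma 4.** *For $0<r<1$ and $\eta>0$ there are $k$ and $\tau>0$, independent of $n$, with the following property. If $f,g\ge0$ on the cube satisfy $\|f+g\|\le m$ and $\max_jI_j^k(f,g)\le\tau m^2$, then $2\langle f,T_{-r}g\rangle\le(\lambda(r)+\eta)m^2$.*

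*Proof.* Take $m=1$ and a small $\eta'>0$. Choose $s\in(r,1)$ with $\sup_{j\ge0}r^j(1-s^{2j})\le\eta'$, and then $k$ with $s^k\le\eta'$. Let $f_1,g_1$ be the parts of $T_sf,T_sg$ of degree at most $k$. Then

$$|\langle f,T_{-r}g\rangle-\langle f_1,T_{-r}g_1\rangle|\le\eta',\qquad\|f_1+g_1\|\le1.$$

Because $T_sf,T_sg\ge0$, the negative parts $f_1^-,g_1^-$ have norm at most $\eta'$.

Now evaluate these polynomials at Gaussian inputs. The quantities $\langle f_1,T_{-r}g_1\rangle$ and $\|f_1+g_1\|$ do not change. The function $\min(x,0)^2$ is a uniform limit of its symmetric mollifications, which have bounded fourth derivatives. Also $\sum_jI_j^k(f_1)^2\le k\tau$, and likewise for $g_1$. For small $\tau$, the invariance principle thus gives Gaussian norms $\|f_1^-\|,\|g_1^-\|\le2\eta'$. Applying Lemma 3 to the positive parts, we obtain

$$2\langle f,T_{-r}g\rangle\le2\eta'+\lambda(r)(1+4\eta')^2+8\eta'^2.$$

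Taking $\eta'$ small finishes the proof. ∎

A *unique game* is a bipartite graph with edge set $E$ and a permutation $\pi_e$ of $\{1,\dots,n\}$ for each edge. A labeling $\ell$ of the vertices satisfies $e=(u,v)$ if $\ell(v)=\pi_e(\ell(u))$. The *value* is the largest fraction of edges that a labeling satisfies. The conjecture asserts that for every $\varepsilon>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\varepsilon$. Taking disjoint copies of the label set preserves the value, so $n$ may be assumed large.

*Step 1: constants.* Since $c>\alpha^*$, there are rationals $r,\eta\in(0,1)$ and $\theta,\gamma>0$ with

$$\theta\,\frac{\lambda(r)+2\eta}{1-\eta}\le c,\qquad\theta(1-\eta)\frac{1+r}2>e^\gamma. \tag{S.4}$$

Take $k,\tau$ from Lemma 4, and put $z=\eta\sqrt\tau/2$, $\omega=z^3/k$ and $\beta=\omega^2/16$. Fix $0<\varepsilon\le\min(\beta/2,\eta/4)$ and a corresponding $n$ with $((1+r)/2)^n\le\eta$.

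*Step 2: the network.* We apply the construction of Khot et al. (2007) to a subset $E'\subset E$ with $|E'|\ge|E|/2$. The nodes are the pairs $(v,x)$, where $v$ is a right vertex of $E'$ and $x\in\{\pm1\}^n$.

Draw a uniform edge $e=(u,v)\in E'$, and then a uniform edge $e'=(u,v')\in E'$ at the same $u$. Draw uniform $x,x'$ whose coordinate pairs are independent with correlation $-r$. Output the nodes $(v,x\circ\pi_e^{-1})$ and $(v',x'\circ\pi_{e'}^{-1})$. For $i\ne j$, let $c_{ij}$ be the probability of the output $(i,j)$. This defines an undirected network $W(E')$ in polynomial time.

Let $\nu_i$ be the marginal probability of node $i$. Given the first node, the second equals it with probability at most $((1+r)/2)^n$. Hence $(1-\eta)\nu_i\le d_i\le\nu_i$. With $\mu_0=\mu\big((c_{ij}/\sqrt{\nu_i\nu_j})\big)$, it follows that

$$\theta\mu_0\le\mu(H)\le\theta\mu_0/(1-\eta). \tag{S.5}$$

Expectations below are over a uniform edge $e=(u,v)\in E'$. By (2.1),

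$$\mu_0=\max\,2\,\mathbb E\langle\bar f_u,T_{-r}\bar g_u\rangle.$$

The maximum is over functions $f_v,g_v\ge0$ on the cube with $f_vg_v=0$ and $\mathbb E\|f_v+g_v\|^2=1$. Here $\bar f_u(x)=\mathbb E[f_v(x\circ\pi_e^{-1})\mid u]$, and $\bar g_u$ is defined likewise.

*Step 3: if the value is at least $1-\varepsilon$, every $W(E')$ is explosive.* Some labeling satisfies a fraction at least $1-2\varepsilon$ of $E'$. Take $f_v=1\{x_{\ell(v)}=1\}$ and $g_v=1-f_v$. Both $e$ and $e'$ are satisfied with probability at least $1-4\varepsilon$, so $\mu_0\ge(1-\eta)(1+r)/2$. Now apply (S.4), (S.5) and Theorem 2.

*Step 4: pruning a game of value at most $\varepsilon$.* A small satisfiable part of the game could cause an explosion, so such parts must be removed. Recursive removal of this kind appears in Trevisan (2012).

Call a nonempty set $V$ of non-isolated vertices *satisfiable* if, for some labeling, the number of satisfied edges inside $V$ is at least $\beta$ times the number of edges meeting $V$. Both counts refer to the current edge set. Starting from $E$, repeatedly choose a satisfiable set and delete all edges that meet it.

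The chosen sets are disjoint, so their labelings combine into one. Hence at most $\varepsilon|E|/\beta\le|E|/2$ edges are deleted. The remaining set $E'$ has no satisfiable set.

*Step 5: this $E'$ has $\mu_0\le\lambda(r)+2\eta$.* Suppose not, and take maximizers $f_v,g_v$. Put $m_v=\|f_v+g_v\|$ and $m_u=(\mathbb E[m_v^2\mid u])^{1/2}$. Then $\mathbb Em_u^2=\mathbb Em_v^2=1$ and $\|\bar f_u+\bar g_u\|\le m_u$.

Let $\ell(u)$ maximize $I_j^k(\bar f_u,\bar g_u)$ over $j$, and call $u$ *influential* if the maximum exceeds $\tau m_u^2$. The quantity $2\langle\bar f_u,T_{-r}\bar g_u\rangle$ is always at most $m_u^2$. By Lemma 4, it is at most $(\lambda(r)+\eta)m_u^2$ when $u$ is not influential. Therefore $\mathbb E[m_u^2;\ u\text{ influential}]\ge\eta$. Since $(I_j^k)^{1/2}$ is a seminorm on pairs of functions,

$$\mathbb E\big[m_u\,I^k_{\pi_e(\ell(u))}(f_v,g_v)^{1/2}\big]\ge\mathbb E\big[m_u\,I^k_{\ell(u)}(\bar f_u,\bar g_u)^{1/2}\big]\ge\eta\sqrt\tau=2z.$$

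The list $L_v=\{j:I_j^k(f_v,g_v)>z^2m_v^2\}$ has at most $k/z^2$ elements. Edges with $\pi_e(\ell(u))\notin L_v$ contribute at most $z\,\mathbb Em_um_v\le z$ to the left side. As $I_j^k(f_v,g_v)\le m_v^2$, we obtain

$$\mathbb E[m_um_v;\ \pi_e(\ell(u))\in L_v]\ge z.$$

Choosing $\ell(v)$ uniformly from each nonempty $L_v$ shows that some labeling has $\mathbb E[m_um_v;\ e\text{ satisfied}]\ge\omega$.

We finish with a level set argument of Cheeger type, as used for games by Dinur and Steurer (2014). Let $m_-$ and $m_+$ be the smaller and the larger of $m_u,m_v$, so that $1\le\mathbb Em_+^2\le2$. Edges with $m_-<\omega m_+/4$ contribute at most $\omega/2$ to $\mathbb Em_um_v$. On the other edges, $m_-^2\ge\omega m_um_v/4$. Hence

$$\mathbb E[m_-^2;\ e\text{ satisfied}]\ge\omega^2/8=2\beta.$$

Let $V_t$ be the set of vertices with $m^2>t$. No $V_t$ is satisfiable, so

$$\mathbb E[m_-^2;\ e\text{ satisfied}]=\int_0^\infty\mathbb P(e\text{ satisfied and inside }V_t)\,dt<\beta\int_0^\infty\mathbb P(e\text{ meets }V_t)\,dt=\beta\,\mathbb Em_+^2\le2\beta.$$

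This is a contradiction. By (S.4) and (S.5), the network $W(E')$ therefore has $\mu(H)\le c$.

*Step 6: conclusion.* Suppose that a verifiable criterion $\mathcal C$ reaches $c$. Consider the statement that $W(E')\in\mathcal C$ for some $E'\subset E$ with $|E'|\ge|E|/2$. This is an NP statement about the game. It is true if the value is at most $\varepsilon$, by Steps 4 and 5. It is false if the value is at least $1-\varepsilon$, by Step 3. Under the Unique Games Conjecture, the complement of an NP-complete problem then belongs to NP, so $\mathrm{NP}=\mathrm{coNP}$. ∎
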